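# Localization of Sums of Ridge Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $1\le d\le n-1$, let $\mathcal M_k$ be the set of sums of $k$ continuous functions $g_i(A_ix)$, where the $d\times n$ matrices $A_i$ may be chosen freely. Lin and Pinkus showed that a narrow peak of height one is at uniform distance at least $2^{-k}$ from $\mathcal M_k$. We study the best constant in this inequality, for functions vanishing at infinity and arbitrarily large balls. For $d=1$ and $k\ge n-1$ it is exactly $(n-1)/(2k)$. For fixed $n$ and $d\ge2$ it lies between constant multiples of $k^{-d}$ and $1/(k\log k)$. We also show, for every $d$, that the uniform distance on $\mathbb R^n$ from a fixed nonzero Schwartz function to $\mathcal M_k$ has order $k^{-n/(2(n-d))}$, up to a power of $\log k$.

## 1. Introduction

Fix integers $1\le d\le n-1$. A (generalized) ridge function on $\mathbb R^n$ has the form $g(Ax)$, with $A$ a real $d\times n$ matrix. We write $L(A)$ for the row space of $A$, and set

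$$\mathcal M(A_1,\dots,A_k)=\Big\{\sum_{i=1}^k g_i(A_ix): g_i\in C(\mathbb R^d,\mathbb R)\Big\},\qquad \mathcal M_k=\bigcup_{A_1,\dots,A_k}\mathcal M(A_1,\dots,A_k).$$

For $d=1$, the set $\mathcal M_k$ contains every network with one hidden layer of $k$ units and continuous activation functions.

Lin and Pinkus [8, Theorem 5.1] proved that $\mathcal M_k$ is not dense in $C(\mathbb R^n)$. Using a difference functional from [2], they showed that a peak of height one cannot be approximated with error less than $2^{-k}$ on a ball much larger than its support. We ask how far this bound can be improved.

Let $B_R$ be the ball of radius $R$ about the origin, and $C_0(\mathbb R^n)$ the space of real continuous functions vanishing at infinity. Set

$$E_k(f)=\sup_{R>0}\ \inf_{g\in\mathcal M_k}\|f-g\|_{L^\infty(B_R)},$$

$$\gamma(n,d,k)=\inf\{E_k(f): f\in C_0(\mathbb R^n),\ \|f\|_\infty=1\}.$$

The argument of [8] gives $\gamma(n,d,k)\ge2^{-k}$. Note that the directions may change with $R$, and that the radius needed to come close to $E_k(f)$ may depend on $f$ and $k$. All our upper estimates hold uniformly on $\mathbb R^n$.

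In Section 2 we prove that $\gamma(n,1,k)=(n-1)/(2k)$ for $k\ge n-1$. In Section 3 we show that the decay is polynomial for every $d$, and that it has order $1/k$ only for $d=1$. For $2\le d\le n/2$, special directions do better than directions in general position by an unbounded factor. In Sections 4 and 5 we keep $f$ fixed as $k$ grows. Every nonzero continuous $f\in L^2(\mathbb R^n)$ satisfies $E_k(f)\ge c_fk^{-n/(2(n-d))}$, and for Schwartz functions this is attained up to a factor of order $(\log k)^{(n-1)/2}$. We do not decide whether a logarithm is needed for $d\ge2$. Nor do we determine the order of $\gamma$ for $2\le d\le n-2$, except when $n=4$.

Worst-case errors for Sobolev classes on a fixed ball were found by Maiorov [9] for $d=1$, and by Geuchen, Salanevich, Schavemaker and Voigtlaender [4] for all $d$. Those results do not give a lower bound for a prescribed target. Chui, Li and Mhaskar [3] studied obstructions to localized approximation by one hidden layer. On unbounded domains, Wang and Qu [14] and van Nuland [12] proved qualitative results: nonzero networks of this kind are not integrable and do not vanish at infinity, although such networks approximate every function in $C_0(\mathbb R^n)$ uniformly as $k\to\infty$. We know of no published determination of $\gamma$. The case $d=1$ of Sections 4 and 5 is close to known work on radial functions [6] and on discrepancy [1, 10, 11], so the main interest of those sections is in $d\ge2$.

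Constants $c,C>0$ do not depend on $k$ or on the directions. We write $\delta$ for the unit mass at the origin, $\|\mu\|$ for the total variation of a measure, and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$.

## 2. Main Result and Proof

**Theorem 2.1.** *Let $d=1$ and $k\ge n-1$. Every $f\in C_0(\mathbb R^n)$ satisfies*

$$E_k(f)\ge\frac{n-1}{2k}\,\|f\|_\infty .$$

*Equality holds for some nonzero $f$ with compact support. Thus $\gamma(n,1,k)=(n-1)/(2k)$.*

The proof uses three lemmas. The first holds for all $d$, and removes the dependence of the directions on $R$.

**Lemma 2.2.** *Let $f\in C_0(\mathbb R^n)$, $E=E_k(f)$ and $\varepsilon>0$. There exist $f_0\in C_0(\mathbb R^n)$ with $f_0(0)\ge\|f\|_\infty-\varepsilon$, a continuous $G$ with $\|G-f_0\|_\infty\le E$, and subspaces $N_1,\dots,N_k$ of dimension $n-d$, such that*

$$\int G\,d\big[\mu*(\delta-\nu_1)*\cdots*(\delta-\nu_k)\big]=0 \tag{2.1}$$

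*for every finite signed measure $\mu$ and all probability measures $\nu_i$ on $N_i$.*

*Proof.* After a translation and a change of sign, $f(0)=\|f\|_\infty$. Choose $g_j\in\mathcal M_k$ with $|f-g_j|\le E+1/j$ on $B_j$. Let $N_i^j$ be an $(n-d)$-dimensional subspace of the kernel of the $i$th matrix of $g_j$. With $\Delta_bg=g(\cdot+b)-g$, we have

$$\Delta_{b_1}\cdots\Delta_{b_k}g_j=0\qquad(b_i\in N_i^j).$$

Take a smooth compactly supported probability density $\rho$ such that $f_0=f*\rho$ satisfies $f_0(0)\ge f(0)-\varepsilon$. The functions $g_j*\rho$ satisfy the same difference equations. On each fixed ball, they and their gradients are uniformly bounded for large $j$. Along a subsequence they therefore converge locally uniformly to a function $G$, and each $N_i^j$ converges to a subspace $N_i$.

Then $|G-f_0|\le E$ everywhere, and $\Delta_{b_1}\cdots\Delta_{b_k}G=0$ for $b_i\in N_i$. Integration gives (2.1). ∎

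For $d=1$, write $N_i=a_i^\perp$ with $a_i\neq0$, and set $I(v)=\{i:a_i\cdot v=0\}$.

**Lemma 2.3.** *For $d=1$ and $G$ as above, there are real numbers $c_0,\dots,c_k$ such that*

$$c_0+\sum_{i=1}^kc_i=G(0),\qquad \Big|c_0+\sum_{i\in I(v)}c_i\Big|\le E\quad\text{for all }v\ne0.$$

*Proof.* Let $\pi_i\mu$ denote the image of $\mu$ under $x\mapsto a_i\cdot x$. We first show that every compactly supported signed measure satisfies

$$\Big|\int G\,d\mu\Big|\le 2^k\|G\|_\infty\max_i\|\pi_i\mu\|. \tag{2.2}$$

Let $\nu_i$ be the uniform probability measure on $N_i\cap B_R$. Translating $\nu_i$ by a bounded vector in $N_i$ changes it by $o(1)$ in norm as $R\to\infty$. Hence $\mu*\nu_i$ changes by $o(1)$ if $\mu$ is replaced by its orthogonal projection onto $\mathbb Ra_i$. This gives $\|\mu*\nu_i\|\le\|\pi_i\mu\|+o(1)$. In the expansion of (2.1), every term other than $\int G\,d\mu$ contains a factor $\mu*\nu_i$, and (2.2) follows.

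Let $\omega^T$ be the probability measure $ds/(2|s|\log T)$ on $1\le|s|\le T$, and let $\omega_v^T$ be its image under $s\mapsto sv$. If $i\in I(v)$, then $\pi_i\omega^T_v=\delta$. Otherwise

$$\|\pi_i\omega_v^T-\omega^T\|=O(1/\log T).$$

Choose a finite set $V$ consisting of $0$ and of nonzero vectors which realize all the sets $I(v)$, $v\ne0$. Along a suitable sequence $T\to\infty$, the limits

$$m(v)=\lim\int G\,d\omega_v^T\qquad(v\in V)$$

exist. Clearly $m(0)=G(0)$. For $v\ne0$ we have $\int f_0\,d\omega_v^T\to0$, so $|m(v)|\le E$.

Suppose that real numbers $\alpha_v$, $v\in V$, satisfy

$$\sum_v\alpha_v=0,\qquad \sum_{v:\,i\in I(v)}\alpha_v=0\quad(i=1,\dots,k).$$

Then $\mu=\sum\alpha_v\omega^T_v$ has $\|\pi_i\mu\|\to0$ for each $i$, and (2.2) yields $\sum\alpha_vm(v)=0$. By linear algebra, $m$ is a linear combination of the constant function and the $k$ functions $v\mapsto\mathbf 1[i\in I(v)]$. The coefficients are the required $c_i$. ∎

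The $c_i$ may have either sign, and the $a_i$ need not be in general position. The next lemma shows that neither freedom helps.

**Lemma 2.4.** *Let $n\ge1$ and $k\ge\max(1,n-1)$. Give at most $k$ nonzero vectors $a_i\in\mathbb R^n$ real weights $c_i$ with sum $S\ge0$. Then some $v\ne0$ satisfies*

$$\sum_{i\in I(v)}c_i\ge\frac{n-1}{k}\,S.$$

*Proof.* We use induction on $n$. If $n=1$ or $S=0$, choose $v$ with $I(v)=\emptyset$. Otherwise merge parallel vectors, adding their weights. Some vector $a$ now has weight $w\ge S/k$. The others, at most $k-1$ in number, have nonzero projections onto $a^\perp$ and total weight $S-w$.

If $n=2$ or $w\ge S$, take a nonzero $v\in a^\perp$ orthogonal to none of the others. In the remaining case, the induction hypothesis in $a^\perp$ gives a vector for which the sum is at least

$$w+\frac{n-2}{k-1}(S-w).$$

This expression is nondecreasing in $w$, and equals $(n-1)S/k$ at $w=S/k$. ∎

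*Proof of Theorem 2.1.* Put $\theta=(n-1)/k\le1$ and $S=G(0)-c_0$. Taking $I(v)=\emptyset$ in Lemma 2.3 shows that $|c_0|\le E$. If $S<0$, then $f_0(0)\le G(0)+E\le2E$. If $S\ge0$, Lemmas 2.3 and 2.4 give

$$E\ge(1-\theta)c_0+\theta G(0)\ge-(1-\theta)E+\theta\big(f_0(0)-E\big)=\theta f_0(0)-E.$$

In both cases $2E\ge\theta f_0(0)$. Now let $\varepsilon\to0$.

For equality, take $a_i=(1,i,\dots,i^{n-1})$, $h(s)=\max(0,1-|s|)$, and

$$g(x)=\frac1k\sum_{i=1}^kh(a_i\cdot x).$$

Any $n$ of the $a_i$ are independent, so outside some ball at most $n-1$ terms are nonzero. Let $\chi$ be continuous and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on that ball. Then $f=\chi g$ has norm one, and $0\le g-f\le\theta$. The function $g-\theta/2\in\mathcal M_k$ is thus within $\theta/2$ of $f$ on all of $\mathbb R^n$. ∎

*Remark 2.1.* Averages of ridge bumps were used in the plane in [12]. The theorem says that this simple construction is optimal in every dimension, even against unbounded summands and coalescing directions.

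## 3. The Constant for $d\ge2$

Set $Q(k,r)=2\sum_{j=0}^r\binom{k-1}{j}$. For fixed $r$ this has order $k^r$.

**Proposition 3.1.** (a) *For all $n,d,k$, we have $\gamma(n,d,k)\ge1/Q(k,d)$.*

(b) *Suppose that any $r+1$ of the spaces $L(A_i)$ have intersection $\{0\}$. Then $\|f-g\|_{L^\infty(\mathbb R^n)}\ge\|f\|_\infty/Q(k,r)$ for all $f\in C_0(\mathbb R^n)$ and $g\in\mathcal M(A_1,\dots,A_k)$.*

*Proof.* (a) Apply Lemma 2.2. Fix a subspace of dimension $d+1$, and choose a line $W_i$ in its intersection with $N_i$. Let $\nu_i$ be the standard Gaussian measure on $W_i$, dilated by $T^{k+1-i}$. Write $\nu_I$ for the convolution of the $\nu_i$ with $i\in I$. By (2.1),

$$\sum_{I\subseteq\{1,\dots,k\}}(-1)^{|I|}\int G\,d\nu_I=0. \tag{3.1}$$

We cancel terms as in Whitney's broken circuit theorem [15]. Call $j\in\{1,\dots,k\}$ *redundant* for $I$ if

$$W_j\subseteq\sum_{i\in I,\ i<j}W_i.$$

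In that case the factors with $i\in I$, $i<j$, form a Gaussian on the right-hand space, with standard deviation at least $cT^{k+2-j}$ in every direction. Since $\nu_j$ has the smaller scale $T^{k+1-j}$, it follows that $\|\nu_{I\cup\{j\}}-\nu_{I\setminus\{j\}}\|\to0$ as $T\to\infty$.

Adding or removing the least redundant index is a sign-reversing involution on the sets which have one. These sets therefore contribute $o(1)$ to (3.1).

If $I$ has no redundant index, the lines indexed by $I\cup\{k\}$ are independent, so $|I\setminus\{k\}|\le d$. There are at most $Q(k,d)$ such sets. The empty set contributes $G(0)$. Each other set contributes at most $E+o(1)$ in absolute value, because $\int f_0\,d\nu_I\to0$. Hence $f_0(0)\le G(0)+E\le Q(k,d)E$.

(b) We may assume that $f(0)=\|f\|_\infty$ and that $E=\|f-g\|_\infty$ is finite. Repeat the argument with $G=g$, $f_0=f$ and $W_i=\ker A_i$. Any $r+1$ of the kernels span $\mathbb R^n$, so $k$ is redundant whenever $|I\setminus\{k\}|>r$. ∎

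If $n\ge2d$, part (b) gives the bound $1/(2k)$ for matrices in general position. We now show that special matrices do better. The following lemma turns weighted configurations of subspaces into peaks.

**Lemma 3.2.** *Let $U_1,\dots,U_N$ be subspaces of $\mathbb R^n$, each contained in one of $k$ given subspaces of dimension at most $d$. Suppose that real weights $w_j$ satisfy*

$$\sum_jw_j=1,\qquad\Big|\sum_{j:\,U_j\subseteq X}w_j\Big|\le\eta\quad\text{for every proper subspace }X.$$

*Then $\gamma(n,d,k)\le\eta$.*

*Proof.* Let $P_U$ denote orthogonal projection onto $U$. Set

$$g(x)=\frac1{\log T}\int_1^T\ \sum_{j:\,|P_{U_j}x|\le s}w_j\ \frac{ds}{s}.$$

The $j$th term is a continuous function of $P_{U_j}x$. Thus $g\in\mathcal M_k$, and $g(0)=1$.

Choose $\Lambda\ge1$ such that $|P_Xx|\le\Lambda\max_{j\in J}|P_{U_j}x|$ whenever $X=\sum_{j\in J}U_j$. Let $|x|>\Lambda T$, and consider $s\in[1,T]$ such that no $|P_{U_j}x|$ lies in $(s,\Lambda s]$. Let $X$ be the sum of the $U_j$ with $|P_{U_j}x|\le s$. Then $|P_Xx|\le\Lambda s$. Hence $X$ is proper and contains no other $U_j$, so the sum under the integral is at most $\eta$ in absolute value.

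The excluded $s$ have $ds/s$-measure at most $N\log\Lambda$. Thus $|g|\le\eta+O(1/\log T)$ outside $B_{\Lambda T}$. Cutting $g$ off outside this ball gives a compactly supported continuous $f$ with $\|f\|_\infty\ge1$ and $\|f-g\|_\infty\le\eta+O(1/\log T)$. ∎

**Theorem 3.3.** *For $2\le d\le n-1$ and $k\ge4$,*

$$\gamma(n,d,k)\le\frac{C_n}{k\log k}.$$

*Proof.* Put $D=\lfloor\log_2k\rfloor$. Regard $\prod_{i=1}^D\{2i-1,2i\}$ as the vertex set of a cube. In the space $\Pi$ of univariate polynomials of degree at most $D+1$, associate with each vertex $z$

$$q_z(s)=\prod_i(s-z_i),\qquad L_z=\operatorname{span}\{q_z,\,sq_z\}.$$

For an edge $e=\{z,z'\}$, let $p_e$ be the monic least common multiple of $q_z$ and $q_{z'}$. It lies in $L_z\cap L_{z'}$, and the polynomials of any two edges at $z$ span $L_z$.

We claim that a matching whose polynomials span a space of dimension $\ell$ has at most $2^\ell$ edges. Two disjoint edges are separated by some coordinate $i$. One of their polynomials vanishes at $2i-1$ and not at $2i$, and the other does the reverse. Every $p_e$ vanishes at one of these two points at least. A matching with two or more edges is therefore the union of two matchings with smaller spans, and the claim follows by induction. The same argument shows that an $\ell$-dimensional space contains at most $2^\ell$ of the $q_z$.

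Let $Y\subseteq\Pi$ have dimension less than $n$, and suppose that it contains exactly $a$ of the planes $L_z$. Then $a\le2^n$. The number of edges meeting these $a$ vertices is between $Da-a^2$ and $Da$. The other edges with $p_e\in Y$ form a matching. Consequently

$$\big|Da-\#\{e:p_e\in Y\}\big|\le4^n. \tag{3.2}$$

Choose a linear map $J:\Pi\to\mathbb R^n$ which is injective on each span of at most $n$ of the $p_e$. A generic map has this property. Let $Z=D2^{D-1}$ be the number of edges. Give each plane $JL_z$ the weight $D/Z$, and each line $\mathbb RJp_e$ the weight $-1/Z$. The weights sum to one, and all these spaces lie in $2^D\le k$ planes.

If $X\subset\mathbb R^n$ is a proper subspace, then $Y=\operatorname{span}\{p_e:Jp_e\in X\}$ has dimension less than $n$. Moreover, $Jp_e\in X$ exactly when $p_e\in Y$, and $JL_z\subseteq X$ exactly when $L_z\subseteq Y$. By (3.2), Lemma 3.2 applies with $\eta=4^n/Z$. ∎

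In many dimensions the gain is a power of $k$.

**Theorem 3.4.** *Suppose that $S\subset\mathbb Z_+^r$ has $n$ elements, and that deleting any one coordinate maps $S$ onto a set of at most $d$ elements. Then $\gamma(n,d,k)\le C_{n,r}k^{-r}$.*

*Proof.* We may assume that $M=\lfloor k/r\rfloor\ge1$. Choose disjoint sets $Z_1,\dots,Z_r$ of $M$ real numbers each, whose union $Z$ is algebraically independent over $\mathbb Q$. Let $p(u)=(u^\alpha)_{\alpha\in S}\in\mathbb R^n$. For $z\in Z_1\times\cdots\times Z_r$ and $I\subseteq\{1,\dots,r\}$, set

$$U(I,z)=\operatorname{span}\{p(u):u\in\mathbb R^r,\ u_i=z_i\text{ for }i\in I\}.$$

Then $U(\emptyset,z)=\mathbb R^n$. There are at most $k$ spaces $U(\{i\},z)$, each of dimension at most $d$, and every $U(I,z)$ with $I\ne\emptyset$ lies in one of them. Give each pair $(I,z)$ with $I\ne\emptyset$ the weight $(-1)^{|I|+1}M^{-r}$. These weights sum to one.

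Let $X$ be a proper subspace, and let $F$ be the field generated by the entries of a basis of $X^\perp$. Its transcendence degree is at most $n^2$. The contribution of $z$ to the weight of $X$ is

$$-M^{-r}\sum_I(-1)^{|I|}\,\mathbf 1[U(I,z)\subseteq X].$$

This vanishes unless, for every $i$, there is a set $I\ni i$ with $U(I,z)\subseteq X$ and $U(I\setminus\{i\},z)\not\subseteq X$. In that case some basis vector $x$ gives a polynomial $x\cdot p(u)$ which is nonzero after the substitutions $u_j=z_j$, $j\in I\setminus\{i\}$, but vanishes when also $u_i=z_i$. Hence $z_i$ is algebraic over $F(z_j:j\ne i)$.

Call $y\in Z$ *special* if it belongs to a set $W\subseteq Z$ of size at most $r$ such that $y$ is algebraic over $F(W\setminus\{y\})$. Select special elements $y_1,\dots,y_\ell$, with such sets $W_1,\dots,W_\ell$, taking $y_j\notin W_1\cup\dots\cup W_{j-1}$ for as long as possible. Put $W=\bigcup W_j$. By induction on $j$, every $y_j$ is algebraic over $F(W\setminus\{y_1,\dots,y_\ell\})$. Since $W$ is algebraically independent over $\mathbb Q$, we get $|W|\le n^2+|W|-\ell$.

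Thus $\ell\le n^2$, and there are at most $rn^2$ special elements. Only tuples $z$ with all entries special contribute. Lemma 3.2 therefore applies with $\eta=(2rn^2/M)^r$. ∎

**Corollary 3.5.** (a) *In all cases $\gamma(n,d,k)\le Ck^{-\lfloor(n-1)/(n-d)\rfloor}$.*

(b) *If $n=q^r$ and $d=q^{r-1}$ for integers $q,r\ge2$, then $\gamma(n,d,k)\le Ck^{-r}$.*

(c) *If $d=n-1$ or $(n,d)=(4,2)$, then $\gamma(n,d,k)$ has exact order $k^{-d}$.*

*Proof.* For (a), take $r=\lfloor(n-1)/(n-d)\rfloor$. Let $S$ consist of the origin and $n-1$ other points on the coordinate axes, at least $n-d$ on each axis. For (b), take $S=\{0,\dots,q-1\}^r$. Part (c) follows from these bounds and Proposition 3.1. ∎

*Remark 3.1.* For $n=2d=2^r$, matrices in general position always leave a relative error of at least $1/(2k)$. Special matrices achieve $O(k^{-r})$ for suitable peaks.

## 4. A Fixed Target

The peaks constructed above depend on $k$. We now bound the error for a single function.

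**Theorem 4.1.** *Let $1\le d\le n-1$, and let $f\in C(\mathbb R^n)\cap L^2(\mathbb R^n)$ be nonzero. There are $c_f,C_f>0$ such that, for every $k$ and every $g\in\mathcal M_k$,*

$$\|f-g\|_{L^2(B_R)}\ge c_f,\qquad R=C_fk^{1/(n-d)}.$$

*In particular, $E_k(f)\ge c'_f\,k^{-n/(2(n-d))}$ with $c'_f>0$.*

The proof of [8, Theorem 2.1] obtains an annihilating functional from a homogeneous polynomial vanishing on the spaces $L(A_i)$. We make that construction quantitative. Sums of squares are used in a related way in [13].

*Proof.* Fix a real, smooth, compactly supported $\phi$ with $\int f\phi=1$. The parameters $\eta\in(0,1)$ and $a>0$ will be chosen later, depending only on $f$ and $\phi$. Let $g\in\mathcal M(A_1,\dots,A_k)$, and put $t=\lceil n(k/\eta)^{1/(n-d)}\rceil$.

Let $H_t^n$ be the space of homogeneous polynomials of degree $t$ in $n$ variables. Then

$$\frac{\dim H_t^n}{\dim H_t^d}=\prod_{j=d}^{n-1}\frac{t+j}{j}\ge\frac k\eta.$$

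The polynomials vanishing on all the $L(A_i)$ therefore form a subspace of codimension at most $\eta\dim H^n_t$. Let $\{p_j\}$ be an orthonormal basis of this subspace, for normalized measure on the unit sphere. Set

$$P=\frac1{\dim H_t^n}\sum_jp_j^2.$$

For an orthonormal basis of all of $H_t^n$, the sum of squares is rotation invariant, and so equals $\dim H_t^n$ on the sphere. Hence $0\le P\le1$ on the sphere, and the mean of $P$ there is at least $1-\eta$.

We need a multiplier close to $P(\xi/|\xi|)$ whose kernel has compact support. Fix a smooth radial probability density $\beta_1$ supported in $B_1$ with $\hat\beta_1\ge0$. Put $\beta(x)=a^{-n}\beta_1(x/a)$ and $q=1-\hat\beta$, so that $0\le q\le1$. By Newton's theorem, the Newtonian potential of $\delta-\beta$ (the logarithmic potential if $n=2$) is supported in $B_a$. Its Fourier transform is $q(\xi)/|\xi|^2$. It follows that

$$\Phi(\xi)=P(\xi)\Big(\frac{q}{|\xi|^2}\Big)^t\ \sum_{j=t}^{2t}\binom{2t}{j}q^{j-t}(1-q)^{2t-j}$$

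is the Fourier transform of a distribution supported in $B_{2ta}$.

For $\xi\ne0$, $\Phi(\xi)$ is $P(\xi/|\xi|)$ times the probability of at least $t$ successes in $2t$ independent trials with success probability $q(\xi)$. Markov's inequality for the number of failures gives

$$0\le\Phi\le1,\qquad 1-\Phi(\xi)\le1-P(\xi/|\xi|)+2\hat\beta_1(a\xi). \tag{4.1}$$

Define $\psi$ by $\hat\psi=\Phi\hat\phi$. It is real and smooth, it is supported in $\operatorname{supp}\phi+B_{2ta}$, and $\|\psi\|_2\le\|\phi\|_2$. The image of $\psi\,dx$ under $A_i$ has Fourier transform $y\mapsto\hat\psi(A_i^{\mathsf T}y)=0$. Hence $\int g\psi=0$. By Plancherel's theorem,

$$\Big|1-\int f\psi\Big|\le(2\pi)^{-n}\int|\hat f\hat\phi|\,(1-\Phi).$$

Here $\hat f\hat\phi$ is integrable. By dominated convergence, the last term in (4.1) contributes at most $1/4$ if $a$ is large. In polar coordinates, the other term contributes the spherical mean of $W(1-P)$, where $W\ge0$ is integrable and depends only on $f$ and $\phi$. For any $\Lambda>0$ this is at most $\int_{W>\Lambda}W+\Lambda\eta$. Choose $\Lambda$, and then $\eta$, to make it at most $1/4$.

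We obtain $\int(f-g)\psi\ge1/2$. The Cauchy–Schwarz inequality gives the first assertion. The second follows because $B_R$ has volume $CR^n$. ∎

*Remark 4.1.* Square integrability cannot be replaced by vanishing at infinity. With $h(s)=\max(0,1-|s|)$, consider

$$f(x)=\int_0^1h(x_1+x_2u+\dots+x_nu^{n-1})\,du .$$

This function lies in $C_0(\mathbb R^n)$. The integrand has variation at most $2(n-1)$ in $u$, so Riemann sums give $E_k(f)\le2(n-1)/k$ for $d=1$. For $n\ge3$ this decays faster than the bound in Theorem 4.1.

## 5. Sharpness of the Exponent

**Theorem 5.1.** *Let $1\le d\le n-1$ and $k\ge2$. There are $d\times n$ matrices $A_1,\dots,A_k$ such that every real Schwartz function $f$ satisfies*

$$\inf_{g\in\mathcal M(A_1,\dots,A_k)}\|f-g\|_{L^\infty(\mathbb R^n)}\le C_f\,k^{-n/(2(n-d))}(\log k)^{(n-1)/2}.$$

We deduce this from a discrepancy estimate.

**Proposition 5.2.** *Let $1\le m\le D$ and $t\ge2$ be integers. There is a finitely supported signed measure $\sigma$ on $[0,1]^D$, carried by at most $C_Dt^m$ affine subspaces of codimension $m$, such that*

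$$\big|\operatorname{vol}(H\cap[0,1]^D)-\sigma(H)\big|\le C_D\,t^{-(D+1)/2}(\log t)^{D/2}$$

*for every half-space $H$.*

For $m=D$ the subspaces are points. The estimate is then classical [1], and the logarithm can be removed [10]. The proposition says that the same power of $t$ is possible in every codimension. Signs are essential when $m<(D+1)/2$, since a probability measure on so few subspaces gives mass at least $ct^{-m}$ to some hyperplane. We combine stratified sampling with Boolean sums as in [5], and apply them recursively with fresh samples.

*Proof.* We first note that a half-space splits at most $jN^{j-1}$ open cells of a cubical grid with $N^j$ cells. After reflections, its normal has nonnegative coordinates. It then splits at most one cell on each diagonal in the direction $(1,\dots,1)$, and there are at most $jN^{j-1}$ diagonals.

Let $\Gamma$ be the set of midpoints of $t^D$ equal subintervals of $[0,1]$, and let $\lambda$ be the uniform probability measure on $\Gamma$. By the preceding count, $\lambda^{\otimes D}$ and the volume differ by at most $Dt^{-D}$ on half-spaces. It therefore suffices to approximate $\lambda^{\otimes D}$.

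Divide $\Gamma$ into $t$ equal consecutive blocks. A *sample* $s$ puts mass $1/t$ at one point of each block, chosen uniformly and independently. Then $\lambda-s$ is a sum of $t$ independent random measures, one on each block. Each has expectation zero, total mass zero, and norm at most $2/t$.

A *flat measure of codimension* $\ell$ is a product of $D$ factors, of which $\ell$ are unit masses at points of $\Gamma$ and the rest are $\lambda$. Given such a measure $\pi$, let $J$ index its factors $\lambda$. Form $\pi'$ by replacing these factors with $\lambda-s_i$, $i\in J$, using independent samples. Expanding the product gives

$$\pi=\pi'+\sum_{\emptyset\ne I\subseteq J}(-1)^{|I|+1}\,t^{-|I|}\sum_{b=1}^{t^{|I|}}\pi_{I,b}, \tag{5.1}$$

where the flat measures $\pi_{I,b}$ are obtained by fixing the coordinates in $I$ at sample points.

Start from $\lambda^{\otimes D}$. In round $\ell=0,\dots,m-1$, apply (5.1) to every flat measure of codimension $\ell$ produced so far. Use new independent samples for each, and treat repeated measures separately. By induction, round $\ell$ treats at most $Ct^\ell$ measures, each with coefficient $\pm t^{-\ell}$. At the end,

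$$\lambda^{\otimes D}=\sigma+\sum_{\ell=0}^{m-1}e_\ell,\qquad e_\ell=t^{-\ell}\sum_{\pi\text{ in round }\ell}\pm\pi',$$

where $\sigma$ is a combination of flat measures of codimension at least $m$.

Each term of $\sigma$ comes from a parent of codimension $\ell<m$ and a set $I$ with $|I|\ge m-\ell$. Selecting $m-\ell$ coordinates in $I$ shows that all terms with this parent and this $I$ lie on $t^{m-\ell}$ subspaces of codimension $m$. Thus $Ct^m$ such subspaces carry $\sigma$.

Fix $H$ and $\ell$, condition on the earlier rounds, and put $j=D-\ell$. Splitting each factor $\lambda-s_i$ into blocks, write

$$\pi'(H)=\sum_{i_1,\dots,i_j=1}^tX_{\pi,i_1,\dots,i_j}.$$

Each term is at most $(2/t)^j$ in absolute value. It vanishes unless $H$ splits the corresponding cell, so at most $jt^{j-1}$ terms are nonzero for each $\pi$.

For independent centered random vectors $Y_i$ in a Euclidean space and $p\ge2$, symmetrization and the Khintchine–Kahane inequality [7] give

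$$\Big\|\sum Y_i\Big\|_{L^p}\le C\sqrt p\,\Big\|\Big(\sum|Y_i|^2\Big)^{1/2}\Big\|_{L^p}.$$

Apply this $j$ times. At step $b$, the independent variables are the sample points indexed by $(\pi,i_b)$, and all other samples are held fixed. We obtain

$$\begin{aligned}\|e_\ell(H)\|_{L^p}&\le Cp^{j/2}\,t^{-\ell}\,\Big\|\Big(\sum X_{\pi,i_1,\dots,i_j}^2\Big)^{1/2}\Big\|_{L^p}\\ &\le Cp^{D/2}\,t^{-\ell}\,(t^{\ell}t^{j-1})^{1/2}\,t^{-j}=Cp^{D/2}\,t^{-(D+1)/2}.\end{aligned}$$

All these measures are supported on $\Gamma^D$. Half-spaces have VC-dimension $D+1$, so they cut out at most $t^{C}$ subsets of $\Gamma^D$. Therefore

$$\mathbb E\max_H|e_\ell(H)|\le Ct^{C/p}p^{D/2}t^{-(D+1)/2}.$$

Take $p=2+\log t$, sum over $\ell$, and choose a realization for which the sum is at most its expectation. ∎

*Proof of Theorem 5.1.* Apply Proposition 5.2 with $D=n-1$ and $m=n-d$, rescaled to the cube $K=[-2,2]^{n-1}$. The discrepancy is at most

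$$\varepsilon=Ct^{-n/2}(\log t)^{(n-1)/2}.$$

Choose a real even Schwartz function $h$ with $\hat h(\tau)=(2\pi)^{1-n}|\tau|^{n-1}$ for $1/2\le|\tau|\le2$. Set

$$\phi(x)=\int_Kh\big(x\cdot(1,u)\big)\,du,\qquad\psi(x)=\int h\big(x\cdot(1,u)\big)\,d\sigma(u).$$

Since $h(y)=\int h'(s)\mathbf 1[y\ge s]\,ds$, we have $\|\phi-\psi\|_\infty\le\varepsilon\|h'\|_1$.

As $u$ runs over one of the subspaces carrying $\sigma$, the vectors $(1,u)$ span a space of dimension $d$. Thus $\psi$ is a sum of at most $Ct^m$ bounded continuous functions $g_i(A_ix)$. So is $F*\psi$, with the same matrices, for every $F\in L^1$.

Suppose that $F$ is a Schwartz function with $\hat F$ supported in $\Omega_1$, where

$$\Omega_i=\{\xi:\ 1/2\le|\xi_i|\le2,\ \ |\xi_l|\le2|\xi_i|\text{ for all }l\}.$$

The substitution $\xi=\tau(1,u)$ has Jacobian $|\tau|^{n-1}$, and gives

$$F*\phi(x)=\frac1{2\pi}\int_K\int_{\mathbb R}\hat h(\tau)\,\hat F\big(\tau(1,u)\big)\,e^{i\tau x\cdot(1,u)}\,d\tau\,du=F(x).$$

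Consequently

$$\|F-F*\psi\|_\infty\le C\varepsilon\|F\|_1. \tag{5.2}$$

Permuting the coordinates gives the same estimate for each $\Omega_i$, with at most $nCt^m$ matrices in all.

Choose smooth real even functions $\chi_i$, supported in $\Omega_i$, such that

$$\sum_{i=1}^n\sum_{j\in\mathbb Z}\chi_i(2^{-j}\xi)=1\qquad(\xi\ne0).$$

Define $f_{ij}$ by $\hat f_{ij}(\xi)=\chi_i(2^{-j}\xi)\hat f(\xi)$. Then $\sum f_{ij}$ converges uniformly to $f$. The norms $\|f_{ij}\|_1$ are bounded, and decay faster than any power of $2^{-j}$ as $j\to+\infty$. Hence

$$\sum_{i,j}2^{jn}\|f_{ij}\|_1<\infty.$$

Apply (5.2) to $F=f_{ij}(2^{-j}\,\cdot)$, whose $L^1$ norm is $2^{jn}\|f_{ij}\|_1$. The ridge sums with our fixed matrices form a linear space invariant under dilations. Summing the estimates, we find that the distance from $f$ to this space is at most $C_f\varepsilon$.

Finally, take the largest $t$ with $nCt^{n-d}\le k$. The finitely many $k$ for which no $t\ge2$ is available are covered by taking $g=0$ and enlarging $C_f$. ∎

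*Remark 5.1.* We return to the setting of [8]. Fix a nonzero smooth compactly supported $f$, and approximate the peak $f(x/\rho)$ on the unit ball. If $0<\rho\le C_f^{-1}k^{-1/(n-d)}$, with $C_f$ as in Theorem 4.1, then the best uniform error from $\mathcal M_k$ has order $k^{-n/(2(n-d))}$, up to the logarithmic factor in Theorem 5.1.
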